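\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{The Final Iterate of Non-Smooth SGD:\\ No Logarithm in Any Dimension for I.I.D.\ Losses\\ with Locally Flat Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On non-smooth convex problems, the final iterate of stochastic gradient descent (SGD) can be worse than the average by a factor of $\log T$, already in dimension $O(\log T)$. We show that this factor is controlled by one local quantity when SGD runs without projection on i.i.d.\ convex losses with sub-gradients bounded by $G$. Call the risk $\delta$-flat if Gaussian noise of standard deviation $\eta_TG/\delta$ per coordinate, added to any iterate in the second half of the run, raises the expected risk by at most $\delta\eta_TG^2$. For step sizes $\eta_t\propto t^{-\beta}$ with $0\le\beta\le1$, and for $\delta\le1/40$, we prove that the factor $\log T$ in the expected error can be replaced by $1+\delta^{1/4}\log T$. All constants are independent of the dimension.

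As a consequence, linear regression with bounded features and any convex Lipschitz loss has final-iterate error $O(1/\sqrt T)$ in every dimension at step size $1/\sqrt T$, once the labels carry continuous noise of scale $\log^{12}T/\sqrt T$. This noise level is necessary up to the logarithmic factor: with noise of scale $\Theta(1/\sqrt T)$, least absolute deviation regression can have error $\Omega(\log T/\sqrt T)$. We also obtain the rate $O(1/(\lambda T))$ for the final iterate of Pegasos when the feature norms are slightly random and $d\le T/\log^{12}T$.
\end{abstract}

\section{Introduction}
In statistical learning, stochastic gradient descent \cite{rm} minimizes a risk $f(x)=\E\,\ell(x;\zeta)$ by reading one independent example $\zeta_t$ at a time:
\begin{equation}
x_{t+1}=x_t-\eta_t\,g(x_t;\zeta_t),\qquad g(x;\zeta)\in\partial\ell(x;\zeta).
\end{equation}
With the usual step sizes, a suitable average of the iterates has error $O(1/\sqrt T)$ for Lipschitz convex losses, and $O(1/T)$ under strong convexity \cite{rss}. Users often return the final iterate instead, also for non-smooth losses such as the absolute, quantile and hinge losses \cite{pegasos}. Its general guarantee is weaker by a factor of $\log T$ \cite{sz}, and this factor is attained in dimension $d=T$ \cite{harvey}.

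Koren and Segal \cite{ks} asked whether low dimension removes the loss. Liu and Lu \cite{ll} proved that a factor of $\log d$ remains, and gave a positive result for nearly linear functions in one dimension. It is now known that the factor can be of order $\min\{d,\log T\}$ even without noise \cite{bccp1}. So the whole logarithm already appears at $d=O(\log T)$, and low dimension cannot justify the final iterate on a typical learning problem.

\medskip
\textbf{Question:} \emph{Which property of a non-smooth learning problem makes the final iterate as good as the average, however large the dimension is?}
\medskip

We show that it is enough for the \emph{risk} to be close to affine at a scale of polylogarithmically many steps, in the sense of Gaussian smoothing. The individual losses may have kinks, and no lower bound on curvature is needed. Very little randomness in the data produces this property, and it is the same amount in every dimension for linear regression.

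The proof compares two copies of SGD that run at speeds $1$ and $1-e$. Their accumulated risks nearly cancel, leaving the risk on the last $e$-fraction of the run, with a weight of order $e^2$. For this to be useful, the noise must separate the copies at a rate $O(e^2)$ in squared distance. Letting the slower copy skip examples only gives the rate $O(e)$. We obtain $O(e^2+\delta)$ by smoothing the two \emph{laws} with a Gaussian and coupling them by optimal transport at every instant. The smoothing is used only in the analysis.

Our contributions are the following.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item For unprojected SGD on i.i.d.\ convex losses with bounded sub-gradients and a $\delta$-flat risk, $\delta\le1/40$, we replace $\log T$ by $1+\delta^{1/4}\log T$ (Theorem \ref{thm:main}). The result covers constant, $1/\sqrt t$ and $1/t$ step sizes in every dimension.
\item We remove the logarithm for linear regression with any convex Lipschitz loss, when the label noise exceeds the step size by a polylogarithmic factor. This includes multi-pass SGD on a training set of size $d\operatorname{polylog}T$, whose objective may be piecewise linear (Theorem \ref{thm:reg}). A similar result holds for Pegasos with perturbed feature norms and $d\le T/\log^{12}T$ (Theorem \ref{thm:svm}).
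\item We show that label noise of the same order as the step size does not suffice for the absolute loss (Theorem \ref{thm:lower}). This locates the noise threshold up to a polylogarithmic factor.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Work & Rate & Step size & Assumptions\\
\hline
\cite{sz} & $O(\log T/\sqrt T)$, $O(\log T/T)$ & $1/\sqrt t$, $1/t$ & any $d$\\
\hline
\cite{harvey} & $\Omega(\log T/\sqrt T)$, $\Omega(\log T/T)$ & $1/\sqrt t$, $1/t$ & $d=T$, no noise\\
\hline
\cite{ll} & $\Omega(\log d/\sqrt T)$, $\Omega(\log d/T)$ & $1/\sqrt t$ or $1/\sqrt T$, $1/t$ & $d\le T$, no noise\\
\hline
\cite{bccp1} & $\Theta(\min\{d,\log T\}/\sqrt T)$ & $1/\sqrt T$ & no noise\\
\hline
\cite{cc} & $O(d^2/(\log(ed)\sqrt T))$ & $1/\sqrt T$ & i.i.d.\ losses\\
\hline
Corollary \ref{cor:rates} & $O(1/\sqrt T)$, $O(1/T)$ & $1/\sqrt T$, $1/t$ & any $d$, i.i.d., $\log^{-4}T$-flat\\
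\hline
Theorem \ref{thm:lower} & $\Omega(\log T/\sqrt T)$ & $1/\sqrt T$ & absolute loss, noise $\Theta(1/\sqrt T)$\\
\hline
\end{tabular}
\caption{Expected error of the final iterate. The rates with step size $1/t$ assume strong convexity. The last two rows concern SGD without projection.}
\end{table}

\subsection{Related works}
The closest upper bound is due to Cesari and Colomboni \cite{cc}. For arbitrary i.i.d.\ convex Lipschitz losses and a constant step size, they replace $\log T$ by $d^2/\log(ed)$. They allow projections and need no flatness, but their bound improves on $\log T$ only in very low dimension. For general bounded oracles, which need not come from convex sample losses, the factor is $\log T/\log\log T$ in every fixed dimension $d\ge2$ \cite{bccp2}. The dimension-free bounds for smooth convex problems in \cite{lz,gckp} also contain a logarithm.

The logarithm can be avoided by schedules that decay towards a known horizon \cite{jnn,zg}, but not in the worst case by a schedule that ignores the horizon \cite{kornowski}. We keep the standard schedules.

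Our argument borrows from the analysis of diffusions. Bolley, Gentil and Guillin \cite{bgg} compute the dissipation of the Wasserstein distance through the Hessian of the Brenier potential. Kuwada \cite{kuwada} compares heat flows at different times, using diffusions of different speeds. Gaussian-smoothed transport was studied in \cite{gg}. Here we prove a two-speed estimate for the discrete, non-smooth chain, with a dimension-free error, and turn it into a bound on one iterate. Our lower bound uses the idle first phase of \cite{ll} and the geometrically shrinking phases of \cite{bccp1}.

\subsection{Organization}
Section 2 gives the setting and the tools. Section 3 proves the main upper bound and applies it to regression and to support vector machines. Section 4 proves the lower bound, and Section 5 concludes.

\section{Preliminaries}
Norms are Euclidean and logarithms are natural. The letters $C,c$ and the notation $O(\cdot)$ refer to universal positive constants. We write $\N$ for a standard Gaussian vector in $\R^d$ that is independent of the run.

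\begin{algorithm}[h]
\caption{SGD on i.i.d.\ losses, returning the final iterate}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_1\in\R^d$, horizon $T\ge16$, step sizes $\eta_t=\eta t^{-\beta}$ with $\eta>0$ and $0\le\beta\le1$
\FOR{$t=1,\dots,T$}
\STATE Draw a fresh example $\zeta_t$ and set $x_{t+1}=x_t-\eta_t\,g(x_t;\zeta_t)$
\ENDFOR
\RETURN $x_{T+1}$
\end{algorithmic}
\end{algorithm}

We study Algorithm \ref{alg} under the following assumptions $\mathcal A$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item Each $\ell(\cdot;\zeta):\R^d\to\R$ is convex, and $g(x;\zeta)$ is a measurable choice of sub-gradient.
\item The risk $f(x)=\E\,\ell(x;\zeta)$ is finite everywhere, and $f^*=\inf f>-\infty$.
\item $\|g(x;\zeta)\|\le G$ for all $\zeta$ and all $x$ in a set that contains the iterates.
\end{itemize}
Put $\Delta_t=\E f(x_t)-f^*$ and $t_0=\lceil T/2\rceil$. Let $\bar\Delta$ be the mean of $\Delta_{t_0},\dots,\Delta_T$. This is the quantity that the usual analysis of suffix averaging bounds.

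\begin{definition}[Flat Risk]
The risk is \emph{$\delta$-flat} along the run if
\begin{equation}\label{eq:flat}
\E\Big[f\Big(x_t+\frac{\eta_TG}{\delta}\,\N\Big)-f(x_t)\Big]\le\delta\,\eta_TG^2\qquad\text{for all }t_0\le t\le T.
\end{equation}
\end{definition}
The function $\sigma\mapsto\E f(x+\sigma\N)$ is even and convex. Hence a $\delta$-flat risk is also $\delta'$-flat for every $\delta'\ge\delta$.

\begin{definition}[Wasserstein Distance]
For laws $\rho,\rho'$ with finite second moments, $W_2^2(\rho,\rho')$ is the least value of $\E\|Z-Z'\|^2$ over all couplings of $Z\sim\rho$ and $Z'\sim\rho'$.
\end{definition}

\begin{theorem}[Kantorovich, Brenier; see {\cite[Chapter 2]{villani}}]\label{thm:ot}
Let $\rho,\rho'$ have positive densities on $\R^d$ and finite second moments. There are conjugate convex functions $u,u^*:\R^d\to\R$ such that $\nabla u$ maps $\rho$ to $\rho'$, with $\nabla u^*$ as its inverse almost everywhere. The potentials $\phi=\frac12\|\cdot\|^2-u$ and $\psi=\frac12\|\cdot\|^2-u^*$ are integrable under $\rho$ and $\rho'$ respectively, and
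\[
\textstyle\frac12W_2^2(\rho,\rho')=\int\phi\,d\rho+\int\psi\,d\rho'.
\]
For any other two laws under which $\phi,\psi$ are integrable, this relation holds with $\ge$.
\end{theorem}

\begin{theorem}[Alexandrov; see {\cite[Section 6.4]{eg}}]\label{thm:alex}
A convex function $u:\R^d\to\R$ has a second-order Taylor expansion at almost every point $z$, with a positive semidefinite matrix $\nabla^2u(z)$.
\end{theorem}

\section{Main upper bounds}
We first prove the general bound and then verify flatness for two families of learning problems.

\subsection{General convex losses}
\begin{theorem}[Main Result]\label{thm:main}
Run Algorithm \ref{alg} under the assumptions $\mathcal A$, in any dimension. If the risk is $\delta$-flat along the run for some $0<\delta\le1/40$, then
\begin{equation}
\E f(x_{T+1})-f^*\le C\Big(\bar\Delta+\eta_TG^2\big(1+\delta^{1/4}\log T\big)\Big).
\end{equation}
\end{theorem}

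\begin{proof}
Measure points in units of $\eta_TG$ and losses in units of $\eta_TG^2$, so that $G=\eta_T=1$. For $t,t'\in[t_0,T]$ we then have
\begin{equation}\label{eq:steps}
1\le\eta_t\le2,\qquad|\eta_t-\eta_{t'}|\le4|t-t'|/T.
\end{equation}
We may assume $\delta\ge T^{-2}$, since raising $\delta$ to this value changes the bound only by a constant factor. Put $\sigma=1/\delta\ge40$.

Let $\bar g(x)=\E_\zeta\,g(x;\zeta)$ and $\xi(x;\zeta)=\bar g(x)-g(x;\zeta)$. At the iterates, $\xi$ is centered, $\|\xi\|\le2$ and $\E_\zeta\|\xi\|^2\le1$. Define the non-negative Bregman remainders
\[
D_\zeta(z,x)=\ell(z;\zeta)-\ell(x;\zeta)-\ip{g(x;\zeta)}{z-x},\qquad D(z,x)=\E_\zeta D_\zeta(z,x).
\]
Flatness of the risk controls these remainders even in directions that depend on the example.

\begin{claim}\label{cl:local}
Let $t_0\le t\le T$, and let $\zeta$ be an example independent of $(x_t,\N)$. Let $v$ be a random vector with $\|v\|\le10$, which may depend on all of these. Then
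\[
\E D_\zeta(x_t+v,x_t)\le2\delta,\qquad\E D_\zeta(x_t+v+\tfrac\sigma2\N,x_t)\le2\delta.
\]
\end{claim}
\begin{proof}
Fix $x_t$ and $\zeta$. Put $k(y)=D_\zeta(x_t+y,x_t)$ and $\Gamma=\E_\N k(\sigma\N)$. By \eqref{eq:flat}, $\E\Gamma\le\delta$. For a unit vector $n$, Jensen's inequality conditioned on $\ip{\N}{n}>0$ gives $k(\sigma\sqrt{2/\pi}\,n)\le2\Gamma$. The convex function $k$ is minimal at $0$, so it is non-decreasing along rays. Thus $k\le2\Gamma$ on the ball of radius $\sigma/2\ge20$, which proves the first bound. The second follows from
\[
k(v+\tfrac\sigma2\N)\le\tfrac12k(2v)+\tfrac12k(\sigma\N)\le\Gamma+\tfrac12k(\sigma\N).\qedhere
\]
\end{proof}

Next we put the second half of the run on a continuous clock. Define the grid times $s_t=\sum_{i=t_0}^{t-1}\eta_i$, and let $S=s_{T+1}\in[T/2,2T]$. For $s=s_t+\theta\eta_t$ with $0\le\theta\le1$, take an independent Bernoulli variable $B$ of mean $\theta$ and set
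\begin{equation}\label{eq:interp}
V_s=x_t-\theta\eta_t\bar g(x_t)+\tfrac\sigma2\N,\qquad Z_s=V_s+B\,\eta_t\,\xi(x_t;\zeta_t).
\end{equation}
Note that $\|Z_s-x_t-\frac\sigma2\N\|\le6$. Let $\rho_s$ be the law of $Z_s$. The two definitions at a grid time agree, and $s\mapsto\rho_s$ is continuous in $W_2$. Put
\[
\Psi(s,s')=\tfrac12W_2^2(\rho_s,\rho_{s'}).
\]

Let $F\ge0$ be the piecewise linear function with $F(s_t)=\Delta_t$. Expanding $f$ around $x_t$ gives
\[
\E f(Z_s)-f^*=\Delta_t-\theta\eta_t\E\|\bar g(x_t)\|^2+\E D(Z_s,x_t),\qquad
\Delta_{t+1}=\Delta_t-\eta_t\E\|\bar g(x_t)\|^2+\E D(x_{t+1},x_t).
\]
Claim \ref{cl:local} therefore yields
\begin{equation}\label{eq:F}
|\E f(Z_s)-f^*-F(s)|\le2\delta,\qquad\Delta_{t+1}\le\Delta_t+2\delta.
\end{equation}

The following lemma is the key step. Its error is quadratic in the difference $e$ between the speeds.

\begin{lemma}\label{lem:speed}
Let $0\le s\le s'<s'+h\le S$ and $0\le e\le1/2$. Then
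\begin{align*}
\Psi(s+(1-e)h,s'+h)-\Psi(s,s')\le{}&e\int_0^h\big[F(s+(1-e)r)-F(s'+r)\big]\,dr\\
&+Ch\Big(e^2+\delta+\frac{(s'-s+eh)^2}{S^2}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Put $p=1-e$. The function $\Psi$ is continuous, and the path meets grid times only finitely often. So it suffices to bound the left Dini derivative at every pair of non-grid times $s,s'$:
\begin{equation}\label{eq:dini}
\limsup_{r\downarrow0}\frac{\Psi(s,s')-\Psi(s-pr,s'-r)}{r}\le e\big(F(s)-F(s')\big)+C\Big(e^2+\delta+\frac{(s'-s)^2}{S^2}\Big).
\end{equation}
Take $u,u^*,\phi,\psi$ from Theorem \ref{thm:ot} for $(\rho_s,\rho_{s'})$, and keep them fixed. By the last part of that theorem, the left side of \eqref{eq:dini} is at most $pI+I'$, where $I=\frac{d}{ds}\int\phi\,d\rho_s$ and $I'=\frac{d}{ds'}\int\psi\,d\rho_{s'}$.

Write $X,V,Z,\gamma,\xi_0$ for $x_t,V_s,Z_s,\eta_t,\xi(x_t;\zeta_t)$ in \eqref{eq:interp}, and use primes for a second copy at time $s'$. Couple the copies by setting $Z'=\nabla u(Z)$ and drawing the other primed variables from their conditional law given $Z'$. Each copy keeps its own law, and $\nabla\phi(Z)=Z-Z'=-\nabla\psi(Z')$. Finally, draw one more example $\zeta$, independent of both copies, and set
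\[
g=g(X;\zeta),\quad g'=g(X';\zeta),\quad\xi=\xi(X;\zeta),\quad\xi'=\xi(X';\zeta).
\]

Differentiating $\int\phi\,d\rho_s=(1-\theta)\E\phi(V)+\theta\E\phi(V+\gamma\xi_0)$ gives
\begin{equation}\label{eq:I}
I=\E\ip{\bar g(X)}{Z'-Z}+J,\qquad J=\frac1\gamma\,\E\big[\phi(V+\gamma\xi_0)-\phi(V)\big],
\end{equation}
and likewise for $I'$. To justify this, note that $\phi\in L^1(\rho_s)$ and $\nabla\phi\in L^2(\rho_s)$. The same holds under the laws of $V$ and $V+\gamma\xi_0$, because $0<\theta<1$. A change of $\theta$ translates the Gaussian by a bounded vector, and the resulting likelihood ratio varies continuously in $L^2$. By Cauchy--Schwarz, we may differentiate under the expectation.

\emph{Drift terms.} We have $\ip{\bar g(X)}{Z'-Z}=f(Z')-f(Z)-D(Z',X)+D(Z,X)$, and a symmetric identity for the primed copy. Use Claim \ref{cl:local} and \eqref{eq:F}, and drop the term $-D(Z,X')\le0$. The drift terms then contribute at most
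\begin{equation}\label{eq:drift}
e\big(F(s)-F(s')\big)-p\,\E D(Z',X)+C\delta
\end{equation}
to $pI+I'$.

\emph{Noise terms.} Define the truncated quadratic forms
\[
\alpha(z,y)=\min\{y^\top\nabla^2u(z)y,\,32\},\qquad\alpha^*(z,y)=\min\{y^\top\nabla^2u^*(z)y,\,32\}.
\]
The vector $\xi_0$ is centered given $(X,V)$, so
\begin{align*}
J&=\frac\gamma2\E\|\xi_0\|^2-\frac1\gamma\E\big[u(V+\gamma\xi_0)-u(V)-\gamma\ip{\nabla u(V)}{\xi_0}\big]\\
&\le\frac\gamma2\E\|\xi_0\|^2-\gamma\int_0^1(1-r)\,\E\,\alpha(V+r\gamma\xi_0,\xi_0)\,dr.
\end{align*}
The inequality is Taylor's formula for a convex function on a segment, with the non-negative singular part of its second derivative discarded. Theorem \ref{thm:alex} applies at almost every point of the segment, because $V+r\gamma\xi_0$ has a density.

Given $(X,\xi_0)$, the point $V+r\gamma\xi_0$ is Gaussian with covariance $(\sigma/2)^2I_d$ and mean within distance $6$ of $X$. Given $(X,\xi)$, the point $Z$ is a mixture of Gaussians of this kind. Two such Gaussians are at total variation distance $O(1/\sigma)=O(\delta)$, in every dimension. The pairs $(X,\xi_0)$ and $(X,\xi)$ have the same law, and $0\le\alpha\le32$. Hence
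\begin{equation}\label{eq:J}
J\le\frac\gamma2\E\big[\|\xi\|^2-\alpha(Z,\xi)\big]+C\delta,\qquad
J'\le\frac{\gamma'}2\E\big[\|\xi'\|^2-\alpha^*(Z',\xi')\big]+C\delta.
\end{equation}

For all vectors $y,y'$, the function $r\mapsto u(Z+ry)+u^*(Z'+ry')-\ip{Z+ry}{Z'+ry'}$ is non-negative and vanishes at $r=0$. Almost surely, $u$ and $u^*$ have second-order expansions at $Z$ and $Z'$. Thus
\[
y^\top\nabla^2u(Z)y+y'^\top\nabla^2u^*(Z')y'\ge2\ip{y}{y'}.
\]
Choosing $y=\sqrt{p\gamma}\,\xi$ and $y'=\sqrt{\gamma'}\,\xi'$ gives
\[
p\gamma\,\alpha(Z,\xi)+\gamma'\alpha^*(Z',\xi')\ge2\sqrt{p\gamma\gamma'}\,\ip{\xi}{\xi'}.
\]
The truncation is harmless here: if it takes effect, the left side is at least $16$, while the right side is always at most $16$. Combining this with \eqref{eq:J},
\begin{align}
pJ+J'&\le\tfrac12\E\big\|\sqrt{p\gamma}\,\xi-\sqrt{\gamma'}\,\xi'\big\|^2+C\delta\notag\\
&\le2p\,\E\|g-g'\|^2+\big(\sqrt{p\gamma}-\sqrt{\gamma'}\big)^2+C\delta,\label{eq:noise}
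\end{align}
where we used $\E\|\xi-\xi'\|^2\le\E\|g-g'\|^2$ and $\gamma\le2$. By \eqref{eq:steps} and $\delta\ge T^{-2}$, the middle term is $O(e^2+\delta+(s'-s)^2/S^2)$.

\emph{Disagreement of the sub-gradients.} The function $z\mapsto D_\zeta(z,X')-D_\zeta(z,X)$ is affine with slope $g-g'$. Compare its values at $Z'+2(g-g')$ and at $Z'$, and drop two non-positive terms:
\[
2\|g-g'\|^2\le D_\zeta\big(Z'+2(g-g'),X'\big)+D_\zeta(Z',X).
\]
Claim \ref{cl:local} applies to the first term, with $\|v\|\le6+4$. Hence $2\E\|g-g'\|^2\le2\delta+\E D(Z',X)$. Up to $O(\delta)$, the negative term of \eqref{eq:drift} therefore cancels the first term of \eqref{eq:noise}. Adding the two bounds proves \eqref{eq:dini}.
\end{proof}

It remains to extract a bound at the final time. Let $H(b)=F(S-b)$, and let $H[a,b]$ be the average of $H$ over $[a,b]$. Put
\[
\varepsilon=\delta^{1/4}\le\tfrac12,\qquad b_1=\varepsilon^2S/2,\qquad A=1+H[0,S].
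\]
By \eqref{eq:steps} and \eqref{eq:F}, $A\le C(1+\bar\Delta)$. One application of the lemma handles all windows longer than $b_1$.

\begin{claim}\label{cl:coarse}
$H[0,b]\le CA$ for all $b_1\le b\le S$.
\end{claim}
\begin{proof}
For $b\ge S/2$ this follows from $H\ge0$. Otherwise, apply Lemma \ref{lem:speed} with $s=s'=0$, $h=S$ and $e=b/S$. Since $\Psi\ge0$ and $\delta\le4e^2$,
\[
0\le eS\big(H[b,S]-H[0,S]\big)+CSe^2=Se^2\big(H[b,S]-H[0,b]+C\big).
\]
Now use $H[b,S]\le2A$.
\end{proof}

Each shorter scale costs only $O(\varepsilon)$.

\begin{claim}\label{cl:fine}
For $0<b\le b_1$ and $b'=(1+\varepsilon^{-2})b$,
\[
H[0,b]-H[(1+\varepsilon)b,2b]\le\varepsilon\big(H[2b,b']-H[b,2b]\big)+C\varepsilon.
\]
\end{claim}
\begin{proof}
Note that $b'\le S$ and $(b/S)^2\le\varepsilon^4=\delta$. First apply Lemma \ref{lem:speed} with $s=s'=S-b'$, $h=b/\varepsilon^2$ and $e=\varepsilon^2$:
\[
\Psi(S-2b,S-b)\le b\big(H[2b,b']-H[b,b']\big)+C\varepsilon^2b=\varepsilon^2b\big(H[2b,b']-H[b,2b]+C\big).
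\]
Then apply it with $s=S-2b$, $s'=S-b$, $h=b$ and $e=\varepsilon$:
\[
0\le\Psi(S-2b,S-b)+\varepsilon b\big(H[(1+\varepsilon)b,2b]-H[0,b]\big)+C\varepsilon^2b.
\]
Combine the two inequalities and divide by $\varepsilon b$.
\end{proof}

The last step has length $1$, so $\Delta_{T+1}\le2H[0,1]$. If $b_1\le1$, Claim \ref{cl:coarse} finishes the proof. Otherwise we integrate Claim \ref{cl:fine} against $db/b$ over $[1,b_1]$. For $0<q\le q'$, the integral telescopes:
\begin{equation}\label{eq:tele}
\int_1^{b_1}\big(H(qb)-H(q'b)\big)\frac{db}b=\int_q^{q'}H(y)\frac{dy}y-\int_{qb_1}^{q'b_1}H(y)\frac{dy}y.
\end{equation}

For the left side of the claim, average \eqref{eq:tele} over uniform $q\in[0,1]$ and $q'\in[1+\varepsilon,2]$. The first integral on the right averages to at least $H[0,1]$. The second averages to at most $2H[0,2b_1]\le CA$.

For the right side of the claim, take uniform $q\in[1,2]$ and $q'\in[2,1+\varepsilon^{-2}]$. Then \eqref{eq:tele} bounds the integral of $H[2b,b']-H[b,2b]$ by $\int_{b_1}^SH(y)\,dy/y$. Applying Claim \ref{cl:coarse} on dyadic intervals bounds this by $CA\log(2/\varepsilon)$. Altogether,
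\[
H[0,1]\le CA+CA\,\varepsilon\log(2/\varepsilon)+C\varepsilon\log b_1\le C\big(1+\bar\Delta+\delta^{1/4}\log T\big).
\]
Restoring the units proves the theorem.
\end{proof}

\begin{corollary}\label{cor:rates}
Assume $\mathcal A$, let $x^*$ minimize $f$, and let the risk be $(\log T)^{-4}$-flat along the run.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] If $\eta_t=\eta$, then $\Delta_{T+1}\le C\big(\|x_1-x^*\|^2/(\eta T)+\eta G^2\big)$.
\item[(b)] If $\eta_t=R/(G\sqrt t)$ and $\E\|x_{t_0}-x^*\|^2\le R^2$, then $\Delta_{T+1}\le CRG/\sqrt T$.
\item[(c)] If $f$ is $\lambda$-strongly convex and $\eta_t=1/(\lambda t)$, then $\Delta_{T+1}\le CG^2/(\lambda T)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $T\ge16$, we have $(\log T)^{-4}\le1/40$, and Theorem \ref{thm:main} gives $\Delta_{T+1}\le C(\bar\Delta+\eta_TG^2)$. The usual one-step inequality is
\[
2\eta_t\Delta_t\le\E\|x_t-x^*\|^2-\E\|x_{t+1}-x^*\|^2+\eta_t^2G^2.
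\]
Summing it over $t_0\le t\le T$ yields $\bar\Delta\le\E\|x_{t_0}-x^*\|^2/(\eta_TT)+2\eta_TG^2$, which proves (b). For (a), the same inequality gives $\E\|x_{t_0}-x^*\|^2\le\|x_1-x^*\|^2+T\eta^2G^2$. For (c), use $\E\|x_t-x^*\|^2\le4G^2/(\lambda^2t)$ from \cite[Lemma 1]{rss}.
\end{proof}

\subsection{Linear regression with Lipschitz losses}
Let $\zeta=(a,y)$ with $\|a\|\le1$ and $\E|y|<\infty$. Let $\ell(x;\zeta)=\varphi(\ip ax-y)$, where $\varphi$ is convex and $1$-Lipschitz. This covers the absolute, quantile and $\epsilon$-insensitive losses.

We say that the labels have \emph{noise scale $\kappa$} if the conditional law of $y$ given $a$ has a density bounded by $1/\kappa$. For example, arbitrary labels perturbed by independent uniform noise of width $\kappa$ have this property. The linear model may be misspecified, and the covariance of the features is arbitrary.

\begin{theorem}\label{thm:reg}
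Suppose that the labels have noise scale $\kappa\ge2\eta_T\log^{12}T$, and take $G=1$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] In every dimension, the risk is $(\log T)^{-4}$-flat along the run.
\item[(b)] Let $0<q<1$, and draw $n\ge C(d+\log(1/q))\log^{16}T$ i.i.d.\ training examples. With probability at least $1-q$, the same conclusion holds for the empirical risk, when SGD samples this set uniformly with replacement.
\end{enumerate}
In both cases, if $\eta_t=1/\sqrt T$ and the objective has a minimizer within distance $R$ of $x_1$, the expected error of the final iterate is at most $C(1+R^2)/\sqrt T$.
\end{theorem}
\begin{proof}
Let $\delta=(\log T)^{-4}$. In both cases, the distribution sampled by SGD satisfies
\begin{equation}\label{eq:slab}
\Pr\big[|\ip ax-y-z|<w\big]\le2w/\kappa+\delta^2/2\qquad\text{for all }x\in\R^d,\ z\in\R,\ w>0.
\end{equation}
In (a) this follows from the density bound. In (b), a slab is the difference of two nested half-spaces of $\R^{d+1}$. With probability at least $1-q$, the empirical and true measures of all half-spaces differ by $O(\sqrt{(d+\log(1/q))/n})$. This is the VC bound \cite[Section 8.3]{vershynin} combined with the bounded differences inequality.

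The second derivative of $\varphi$ is a measure of mass at most $2$, and
\[
\varphi(r+v)+\varphi(r-v)-2\varphi(r)=\int\!\!\int_0^{|v|}\mathbf 1\{|r-z|<w\}\,dw\,\varphi''(dz).
\]
Given $a$, the variable $\ip{a}{\sigma\N}$ has the law of $\sigma\|a\|\N_1$, where $\N_1$ is standard normal. Hence, for every $x$ and $\sigma>0$,
\[
\E f(x+\sigma\N)-f(x)\le\E\int_0^{\sigma|\N_1|}\Big(\frac{2w}\kappa+\frac{\delta^2}2\Big)dw\le\frac{\sigma^2}\kappa+\frac{\delta^2\sigma}2.
\]
At $\sigma=\eta_T/\delta$ this is at most $\delta\eta_T$. The last statement follows from Corollary \ref{cor:rates}(a).
\end{proof}

\subsection{Support vector machines}
Pegasos \cite{pegasos}, without its optional projection, is Algorithm \ref{alg} with $x_1=0$, $\eta_t=1/(\lambda t)$ and
\[
\ell(x;a,y)=\tfrac\lambda2\|x\|^2+\max\{0,1-y\ip ax\},\qquad y\in\{\pm1\}.
\]

\begin{theorem}\label{thm:svm}
Suppose that $a=\varrho a_0$, where $\|a_0\|\le1$ and $\varrho\in(0,1]$ has conditional density at most $1/\kappa$ given $(a_0,y)$. If $\kappa\ge\log^{12}T/(\lambda T)$ and $d\le T/\log^{12}T$, then Pegasos satisfies $\E f(x_{T+1})-f^*\le C/(\lambda T)$.
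\end{theorem}
\begin{proof}
By induction $\|\lambda x_t\|\le1$, so we may take $G=2$. Condition on $(a_0,y)$ and put $k(r)=\E\max\{0,1-\varrho r\}$. Its derivative $k'(r)=-\E[\varrho\mathbf 1\{\varrho r<1\}]$ is constant for $r\le1$ and $(1/\kappa)$-Lipschitz for $r\ge1$. Therefore
\[
\E f(x+\sigma\N)-f(x)\le\tfrac{\sigma^2}2(\lambda d+1/\kappa).
\]
With $\delta=(\log T)^{-4}$, the hypotheses give $\eta_T(\lambda d+1/\kappa)\le2\delta^3$. This implies \eqref{eq:flat}, and Corollary \ref{cor:rates}(c) applies.
\end{proof}

The restriction on $d$ comes only from smoothing the regularizer.

\section{A lower bound at the scale of one step}
We now show that the noise level in Theorem \ref{thm:reg} cannot be lowered to the order of the step size.

\begin{theorem}\label{thm:lower}
For every sufficiently large $T$, there is a regression problem with loss $|\ip ax-y|$, features $\|a\|\le1$, dimension $O(\log T)$ and noise scale $1/(45\sqrt T)$ with the following properties. Its minimizers have norm $O(1)$. With probability at least $1-1/T$, Algorithm \ref{alg} with $x_1=0$ and $\eta_t=1/\sqrt T$ satisfies
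\[
f(x_{T+1})-f^*\ge\frac{c\log T}{\sqrt T}.
\]
\end{theorem}

One coordinate of the construction moves in steps of length two, so it remembers a parity that small label noise cannot erase. The parity switches a force on the other coordinates. Each switch moves one more of them away from the optimum.

\subsection{Construction}
Put $\eta=1/\sqrt T$ and
\[
m=\lfloor T^{1/20}\rfloor,\quad K=\lfloor\tfrac1{10}\log m\rfloor,\quad\tau_j=8^{K-j}\lfloor T/8^K\rfloor,\quad L=T/m,\quad\omega=m^5/(2T).
\]
Then $\sum_{j=1}^K\tau_j\le T/7$ and $T/\tau_K\le2m^{1/4}$. Set $T_{K+1}=T$, $T_k=T_{k+1}-\tau_k$ for $1\le k\le K$, and $T_0=0$. \emph{Phase $k$} is the time interval $[T_k,T_{k+1})$.

We write $w=(U,Q,V)\in\R\times\R\times\R^K$, with basis vectors $e_U,e_Q,e_1,\dots,e_K$. Define
\[
n_j=e_j/\sqrt{\tau_j},\quad n_{K+1}=0,\quad n=\sum_jn_j,\qquad v_j=16\ip{n_j}w,\quad z=\sum_jv_j,\quad r_j=3v_j+v_{j+1}.
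\]
An example is $a=b/3$, $y=\eta(h+\nu)/9$. Here $\nu$ is independent and uniform on $[-\frac1{10},\frac1{10}]$, and $(b,h)$ is drawn from the following table, where $1\le j,k\le K$.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Type & $b$ & $h$ & Probability\\
\hline
switch $\pm$ & $\pm2e_U+4n$ & $-1$ & $1/16$ each\\
bias & $2n+n_1/2$ & $1$ & $1/16$\\
clock & $e_Q/\sqrt T$ & $1$ & $1/16$\\
gate $j$ & $\frac m2(3n_j+n_{j+1})$ & $0$ & $1/(16m)$\\
first timer $k$ & $-\omega e_U+m^2e_Q/\sqrt T$ & $m^2T_k/(16T)$ & $m^{-4}$\\
second timer $k$ & $\omega e_U+m^2e_Q/\sqrt T$ & $m^2(T_k+L)/(16T)$ & $m^{-4}$\\
idle & $0$ & $0$ & the rest\\
\hline
\end{tabular}
\end{center}
For large $T$ we have $\|a\|\le1$, and the noise scale is $\eta/45$. Writing $x_{t+1}=\eta w_t/3$, SGD becomes
\begin{equation}\label{eq:signs}
w_0=0,\qquad w_{t+1}=w_t+b\,\sign\big(h+\nu-\ip b{w_t}\big).
\end{equation}

We have $f^*\le f(0)\le\eta$. By Jensen's inequality, the gates alone give
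\begin{equation}\label{eq:gates}
f(\eta w/3)\ge\frac{\eta}{9\cdot512}\sum_{j=1}^K|r_j|.
\end{equation}
So on the set $\{f\le\eta\}$ we have $2\sum_j|v_j|\le\sum_j|r_j|=O(1)$. On this set the switch and clock losses also give $|U|=O(1)$ and $|Q|=O(\sqrt T)$. Hence $\|w\|=O(\sqrt T)$ there, so minimizers exist and have norm $O(1)$.

\subsection{Analysis}
We compare \eqref{eq:signs} with a deterministic path $\bar v$ that starts at $0$. At a time $t$ in phase $k$, put $\chi_t=(-1)^{k+1}$ and $\bar\mu_{j,t}=(-1)^{\min\{j,k\}+1}$ for $0\le j\le K$, and let
\begin{equation}\label{eq:ref}
\tau_j(\bar v_{j,t+1}-\bar v_{j,t})=2\chi_t-\tfrac12(3\bar\mu_{j,t}+\bar\mu_{j-1,t}).
\end{equation}
Let $\bar z$ and $\bar r_j$ be the values of $z$ and $r_j$ on this path.

\begin{lemma}\label{lem:ref}
At all times, $|\bar v_j|\le1$, $|\bar z|\le3/2$ and $\bar\mu_j\bar r_j=|\bar r_j|$ for $1\le j\le K$. At time $T$, viewed as the endpoint of phase $K$, every $|\bar r_j|$ is at least $7/8$.
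\end{lemma}
\begin{proof}
Put $y_j=(-1)^{j+1}\bar v_j$. By \eqref{eq:ref}, $y_j$ is zero before phase $j$. In phase $k\ge j$ it moves at speed $(2(-1)^{k-j}-1)/\tau_j$. So it rises from $0$ to $1$ in phase $j$, and then changes by $-3/8,\ 1/8^2,\ -3/8^3,\dots$ in the following phases. After phase $j$ it therefore stays in $[5/8,1]$. Since $\bar r_j=(-1)^{j+1}(3y_j-y_{j+1})$, with $y_{K+1}=0$, the statements about $\bar v_j$ and $\bar r_j$ follow.

Let $y_\infty=1-3/8+1/8^2-\cdots\in[5/8,1]$. In phase $k>j$ we have $|y_j-y_\infty|\le\frac{24}7\,8^{j-k}$, and these errors sum over $j$ to less than $1/2$. Replacing each $y_j$ with $j<k$ by $y_\infty$ turns $\bar z$ into $y_k$ or $y_\infty-y_k$. Both lie in $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:track}
For large $T$, with probability at least $1-1/T$, we have $\|v_t-\bar v_t\|_1\le1/10$ for all $t\le T$.
\end{lemma}
\begin{proof}
For each type, consider its number of draws and the sum of its signs in \eqref{eq:signs}, each minus its compensator. Consider also the sum of $\pm\sign(U)\mathbf 1\{|U|>3/4\}$ over the draws of the switches $\pm$. These are $O(K)$ martingales with bounded increments. By Azuma's inequality, with probability at least $1-1/T$ they are all $O(\sqrt T\log T)$ up to time $T$. We work on this event and argue by induction on $t$, assuming the conclusion at all earlier times. At those times $|z|\le8/5$ and $|v_1|\le11/10$.

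\emph{The signs of the bias and the switches.} The bias always has sign $+1$. A switch has the sign of $(-1+\nu-z/4)\mp2U$, where the bracket lies in $[-3/2,-1/2]$. This gives two rules.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If $|U|>3/4$, a switch adds $-2\sign(U)$ to $U$ and $\mp4n\sign(U)$ to $V$.
\item If $|U|<1/4$, a switch adds $\mp2$ to $U$ and $-4n$ to $V$.
\end{itemize}
There are $O(KT/m^4)$ timer draws, and they move $U$ by $O(Km)$ in total. With the first rule, this gives $|U|=O(Km)$.

\emph{The timers.} The clock has sign $+1$ as long as $Q/\sqrt T<9/10$. Counting the clock and timer draws gives $Q_i/\sqrt T=i/(16T)+O(K/m^2)$ for $i\le t$. Thus a timer with date $T'\in\{T_k,T_k+L\}$ has sign $\sign(T'-i)$ at time $i$, unless $|T'-i|=O(KT/m^2)$. Apart from these exceptional times, the mean effects of the two timers $k$ on $U$ cancel outside $[T_k,T_k+L]$. Inside that interval they add up to $2\omega m^{-4}=1/L$ per step. The total contribution of the timers to $U_i$ is therefore
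\[
\sum_{k=1}^K\min\big\{1,\max\{0,(i-T_k)/L\}\big\}+O(K^2/m).
\]
Switches change $U$ by $\pm2$. So after the first $L$ steps of phase $k$, the coordinate $U$ is within $1/5$ of an integer with the parity of $k$.

\emph{The force on $V$.} Leave out the first $L$ steps of each phase. In odd phases only the first rule applies, and its effect on $V$ is $4n$ times the increment of one of our martingales, up to sign. In even phases, after $O(Km)$ switch draws the nearest integer to $U$ alternates between $0$ and $\{\pm2\}$. From then on, every second switch draw follows the second rule. Switches are drawn at rate $1/8$, so their total contribution to $V_t$ is
\[
-4n\Big(\tfrac1{16}\#\{i<t:\chi_i=-1\}+O(KL)\Big).
\]
Let $\mu_{0,i}=-1$ and $\mu_{j,i}=\E_\nu\sign(mr_{j,i}/32-\nu)\in[-1,1]$ for $j\ge1$. Then $\mu_{j,i}=\sign(r_{j,i})$ whenever $|r_{j,i}|>4/m$. Adding the bias and the gates, and using $m\sqrt T\log T=O(L)$, we obtain
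\begin{equation}\label{eq:actual}
\tau_jv_{j,t}=\sum_{i<t}\Big(2\chi_i-\tfrac12(3\mu_{j,i}+\mu_{j-1,i})\Big)+O(KL).
\end{equation}
The same formula holds at all earlier times.

\emph{Stability.} Define $\tilde v$ by \eqref{eq:actual} without its error term, and let $\tilde r_j=3\tilde v_j+\tilde v_{j+1}$. Up to time $t$ we have $\|v-\tilde v\|_1=O(KL/\tau_K)=O(Km^{-3/4})$. Hence $\mu_j\tilde r_j\ge|\tilde r_j|-O(Km^{-3/4})$. Together with $\bar\mu_j\bar r_j=|\bar r_j|$, this gives
\[
(\mu_j-\bar\mu_j)(\tilde r_j-\bar r_j)\ge-O(Km^{-3/4}).
\]
In one step, the quantity $\sum_j\tau_j(\tilde v_j-\bar v_j)^2$ therefore changes by
\[
-\sum_{j=1}^K(\mu_j-\bar\mu_j)(\tilde r_j-\bar r_j)+O(1/\tau_K)\le O(K^2m^{-3/4}).
\]
Sum over at most $T$ steps, and apply Cauchy--Schwarz with $\sum_j1/\tau_j=O(m^{1/4}/T)$. This yields $\|\tilde v_t-\bar v_t\|_1=O(Km^{-1/4})$. For large $T$ it follows that $\|v_t-\bar v_t\|_1\le1/10$, which closes the induction.
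\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemmas \ref{lem:ref} and \ref{lem:track}, with probability at least $1-1/T$ we have $|r_{j,T}|\ge1/2$ for every $j$. Then \eqref{eq:gates} gives $f(x_{T+1})-f^*\ge\eta(cK-1)$. Since $K=\Theta(\log T)$ and $d=K+2$, the theorem follows.
\end{proof}

\section{Conclusion}
For unprojected SGD on i.i.d.\ convex losses with bounded sub-gradients, the final iterate loses no logarithm, in any dimension, when the risk is flat at a scale of polylogarithmically many steps. In linear regression with the absolute loss and step size $\eta=1/\sqrt T$, label noise of scale $2\eta\log^{12}T$ removes the logarithm, while noise of scale $\eta/45$ does not. We have not determined the exact threshold between these two levels, and we do not claim that the exponent $1/4$ in Theorem \ref{thm:main} is optimal. The upper bounds hold in expectation. Versions with projections or with high probability remain open.

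\begin{thebibliography}{99}\small
\bibitem{bccp1} G.~Beretta, T.~Cesari, R.~Colomboni, A.~Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.
\bibitem{bccp2} G.~Beretta, T.~Cesari, R.~Colomboni, A.~Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.
\bibitem{bgg} F.~Bolley, I.~Gentil, A.~Guillin. Convergence to equilibrium in Wasserstein distance for Fokker--Planck equations. \emph{J.~Funct.~Anal.}, 2012.
\bibitem{cc} T.~Cesari, R.~Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.
\bibitem{eg} L.~C.~Evans, R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{gckp} G.~Garrigos, D.~Cortild, L.~Ketels, J.~Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.
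\bibitem{gg} Z.~Goldfeld, K.~Greenewald. Gaussian-smoothed optimal transport: metric structure and statistical efficiency. \emph{AISTATS}, 2020.
\bibitem{harvey} N.~Harvey, C.~Liaw, Y.~Plan, S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem{jnn} P.~Jain, D.~Nagaraj, P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
\bibitem{ks} T.~Koren, S.~Segal. Open problem: tight convergence of SGD in constant dimension. \emph{COLT}, 2020.
\bibitem{kornowski} G.~Kornowski, O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
\bibitem{kuwada} K.~Kuwada. Space-time Wasserstein controls and Bakry--Ledoux type gradient estimates. \emph{Calc.~Var.~Partial Differential Equations}, 2015.
\bibitem{ll} D.~Liu, Z.~Lu. The convergence rate of SGD's final iterate: analysis on dimension dependence. arXiv:2106.14588, 2021.
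\bibitem{lz} Z.~Liu, Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024.
\bibitem{rss} A.~Rakhlin, O.~Shamir, K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.
\bibitem{rm} H.~Robbins, S.~Monro. A stochastic approximation method. \emph{Ann.~Math.~Statist.}, 1951.
\bibitem{pegasos} S.~Shalev-Shwartz, Y.~Singer, N.~Srebro, A.~Cotter. Pegasos: primal estimated sub-gradient solver for SVM. \emph{Math.~Program.}, 2011.
\bibitem{sz} O.~Shamir, T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{villani} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{zg} M.~Zamani, F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. \emph{SIAM J.~Optim.}, 2025.
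\end{thebibliography}

\end{document}
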